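# What is the VC Dimension of a Feedforward Spiking Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider feedforward networks of leaky integrate-and-fire neurons with reset by subtraction, run for $T$ steps of discrete time. For any fixed leak factor in $(0,1)$, we prove that the largest *VC dimension* of such a network with $W$ parameters is $\Theta(W\log W+W\log^2T)$. We also determine how this changes as the leak vanishes. To our knowledge, no bound sublinear in $T$ was previously known. The upper bound rests on a *majorisation* order on spike trains, and the lower bound on a neuron driven by the *Thue–Morse word*.

## 1 Introduction

We ask how many labelled examples are needed to train a spiking neural network. Such networks are used for event-based vision, speech recognition and low-power inference. A standard design is a feedforward network of *leaky integrate-and-fire* (LIF) neurons in discrete time, in which each spike subtracts the threshold from the neuron's potential [8]. The number of steps $T$ is a basic design choice, and one would like to know its statistical price.

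The distribution-free sample complexity of classification is governed by the VC dimension [1]. For feedforward threshold networks with $W$ parameters, the largest VC dimension is $\Theta(W\log W)$ [5, 12], and nearly tight bounds are known for ReLU networks [2]. A LIF neuron is harder to analyse because it is itself a feedback loop: its potential depends on the times of all its earlier spikes. General bounds for recurrent or multi-spike networks grow at least linearly with the number of steps or spikes [11, 13]. Likewise, enumerating each neuron's possible histories only gives $O(W\log W+WT)$.

Sharper results are known when the feedback is absent or the input is constant. Zador and Pearlmutter [19] found logarithmic growth in the signal bandwidth for a leaky integrator that is tested for reaching its threshold. Other work treats neurons that fire at most once [14, 16]. Closest to our setting, Nguyen, Araya, Fono and Kutyniok [17] showed that a discrete-time LIF neuron produces $O(T^2)$ spike trains as a *constant* input varies, and used this to count a network's input regions. However, every neuron beyond the first layer receives time-varying input, so their count does not bound the number of classifiers.

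Theorem 1 determines the largest VC dimension up to an absolute constant, for all large $W$, all $T\ge2$ and all leaks. We define the model in Section 2, explain the result in Section 3, prove it in Section 4 and list some remaining questions in Section 5.

## 2 Problem and Dimension

Logarithms are to base two and $T\ge2$ throughout.

**Neurons.** A neuron with $k$ inputs has $p:=k+3$ parameters: weights $w\in\mathbb R^k$, a bias $b\in\mathbb R$, an initial potential $u_0\in\mathbb R$ and a leak factor $\alpha\in(0,1]$. On inputs $x_1,\dots,x_T\in\mathbb R^k$ it evolves as in [17]:
$$a_t:=\alpha u_{t-1}+w\cdot x_t+b,\qquad s_t:=\mathbf 1_{a_t\ge1},\qquad u_t:=a_t-s_t. \tag{1}$$
Its *spike train* is $s_1\dots s_T$. A trainable threshold $\theta>0$ adds nothing, as we may divide $w,b,u_0$ by $\theta$.

**Networks.** An *architecture* is a directed acyclic graph of input channels and $U$ neurons, together with a *decoder*, which is any fixed map from the $U$ spike trains to $\{0,1\}$. An *example* assigns a real sequence of length $T$ to each channel. At time $t$, each neuron reads the time-$t$ values of its incoming channels and neurons. The total number of parameters is $W$.

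Fix $\beta\in(0,1]$. Parameters are *admissible* if every leak factor lies in $[\beta,1]$. A set of examples is *shattered* if admissible parameters produce all its labellings, and the VC dimension is the largest size of such a set.

**Problem LIF.** Determine the largest VC dimension $V(W,T,\beta)$ of an architecture with at most $W$ parameters.

## 3 Main Result, Key Concepts and Intuition

The answer depends on the time $\ell$ over which the leak shrinks a potential by a factor of about $T$. Define
$$\ell:=\max\{k\in\{1,\dots,T\}:\beta^{k-1}\ge1/T\},\qquad \Lambda:=\log T\cdot\log(2T/\ell).$$

**Theorem 1.** *There are absolute constants $c_0,W_0>0$ such that the following hold for all $T\ge2$ and $\beta\in(0,1]$.*

1. *Every architecture has VC dimension at most $2W\log U+80W\Lambda$.*
2. *For every $W\ge W_0$, some architecture with at most $W$ parameters has VC dimension at least $c_0W(\log W+\Lambda)$. This holds with all leak factors equal to $\beta$ and a decoder that reports whether one neuron ever fires.*
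3. *Claim 2 holds for $\{0,1\}$-valued examples if $W\ge W_0\log T$, and for $\{0,1\}$-valued examples that are constant in time if $W\ge W_0T^2$.*

*In particular, $V(W,T,\beta)=\Theta(W\log W+W\Lambda)$ for $W\ge W_0$.*

For fixed $\beta<1$ we have $\ell=O(\log T)$, so $\Lambda=\Theta(\log^2T)$. For $\beta=1$ we have $\Lambda=\log T$. As $\Lambda\le\log T\log(2T)$ for every $\beta$, standard results [1] show that
$$O\big((W\log U+W\log^2T+\log(1/\delta))/\varepsilon^2\big)$$
examples suffice for excess error $\varepsilon$ with probability $1-\delta$. This needs no restriction on depth, weights or inputs.

The proof uses the following concepts.

**Words and Majorisation.** A *block* is an interval $I\subseteq\{1,\dots,T\}$ and a *word* on $I$ is an element of $\{0,1\}^I$. A word $s$ *majorises* $s'$ if every prefix of $s$ has at least as many ones as the corresponding prefix of $s'$. Two words are *comparable* if one majorises the other. Distinct comparable words have different totals of their prefix counts. Hence
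$$\text{a set of pairwise comparable words has at most } 1+\tfrac12T(T+1)\le T^2 \text{ elements.} \tag{2}$$

**Responses.** Fix one neuron and one input sequence. Put $\lambda:=1/\alpha$ and write the parameters as $\xi:=(w,b,u_0,\lambda)\in\mathbb R^p$. Unrolling (1) gives
$$\lambda^t(a_t-1)=Y_t-\sum_{k<t}\lambda^ks_k,\qquad Y_t:=u_0-\lambda^t+\sum_{k=1}^t\lambda^k(w\cdot x_k+b). \tag{3}$$
For a word $s$ on a block $I$ and for $t\in I$, define
$$q_{s,t}:=Y_t-\sum_{k\in I,\ k<t}\lambda^ks_k.$$
This is a polynomial in $\xi$ of degree at most $T+1$. We call $s$ a *response* at $\xi$ if
$$q_{s,i}(\xi)>q_{s,j}(\xi)\quad\text{whenever } s_i=1 \text{ and } s_j=0. \tag{4}$$
By (3), the spike train is a response on $\{1,\dots,T\}$. The restriction of a response to a sub-block is also a response, since restriction shifts all the remaining $q_{s,t}$ equally.

We write $\psi(k):=1+\lambda+\dots+\lambda^{k-1}$, with $\psi(0):=0$, so that $\lambda^k=1+(\lambda-1)\psi(k)$.

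**Known Counting Results.** We use three published facts.

- **F1** (Warren [18], in the form given in [9]). Any $N\ge p$ real polynomials of degree at most $D\ge1$ in $p$ variables realise at most $(8eDN/p)^p$ sign vectors in $\{-,0,+\}^N$.
- **F2** (Milnor [15]). The common real zeros of any number of such polynomials form at most $(2D)^p$ connected components.
- **F3** (Maass [12]). For all large $W$, some feedforward network of linear threshold gates with at most $W$ weights and biases shatters $\Omega(W\log W)$ Boolean vectors.

**Intuition.** The past affects a block through a single number, and the responses are the words obtained as that number varies. A neuron that fires early has longer to recover, so a response that is ahead in spike count is never overtaken. This is a discrete relative of the monotonicity of spike maps in continuous time [6]. It leaves only $T^2$ responses per block, whatever the input.

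The responses on two neighbouring blocks can therefore be combined using polynomially many comparisons. Each round of doubling costs $O(\log T)$ bits per parameter, and there are at most $\lceil\log T\rceil$ rounds. Here we combine the stagewise partition of parameter space from [3] with a halving argument like Gusfield's for parametric shortest paths [10].

For the lower bound we extract digits from a weight, as in [3, 11]. The time of one spike can reveal a digit of $\Omega(\log T)$ bits, but that spike disturbs the potential by far more than the digit is worth. So we let the disturbance leak down to exactly the right size, and recompute the previous remainder with the opposite sign. Each digit then doubles the running time, as each level does in Carstensen's shortest-path construction [7]. The successive signs spell out the Thue–Morse word.

## 4 Proof of Main Result

### 4.1 Majorisation of Responses

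For a fixed input sequence, define
$$Q_{i,j,c,r}:=Y_j-Y_i-\lambda^i\big(c+(\lambda-1)r\big).$$
Let $\mathcal Q$ be the family of these polynomials with $1\le i<j\le T$, $c\in\{1,\dots,T\}$ and $r\in\{0,\frac12,1,\dots,T^3\}$. It has at most $T^7$ members, each of degree at most $T+1$.

**Proposition 1.** *Suppose $s$ and $s'$ are responses on a block $I$ at admissible parameters $\xi$ and $\xi'$ respectively. Then they are comparable in each of the following cases:*

1. *$\xi=\xi'$;*
2. *$|I|\le\ell$, $|\lambda-\lambda'|\le1/(2T^4)$, and each member of $\mathcal Q$ has the same sign at $\xi$ and $\xi'$.*

*Proof.* Suppose they are incomparable. Let $i$ be the first position where they differ, and name the words so that $s_i=1$ and $s'_i=0$. Put $D_t:=\sum_{k=i}^t(s_k-s'_k)$ and let $j$ be the first position with $D_j<0$. Then
$$D_i=1,\qquad D_t\ge0\ \ (i\le t<j),\qquad D_{j-1}=0,\qquad s_j=0,\qquad s'_j=1.$$
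So $j\ge i+2$, and both words have the same number $c\ge1$ of ones in positions $i,\dots,j-1$.

Let $g_s(\lambda):=\sum_{k=i}^{j-1}s_k\psi(k-i)$, and define $g_{s'}$ likewise. Exchanging the order of summation gives
$$g_{s'}(\lambda)-g_s(\lambda)=\sum_{t=i}^{j-2}\lambda^{t-i}\sum_{k=t+1}^{j-1}(s'_k-s_k)=\sum_{t=i}^{j-2}\lambda^{t-i}D_t\ge1. \tag{5}$$

At $\xi$, the difference $q_{s,j}-q_{s,i}$ equals $Q_{i,j,c,r}$ with $r=g_s(\lambda)$, and it is negative by (4). At $\xi'$, the difference $q_{s',j}-q_{s',i}$ equals $Q_{i,j,c,r}$ with $r=g_{s'}(\lambda')$, and it is positive. At admissible parameters, $Q_{i,j,c,r}$ is non-increasing in $r$. Therefore
$$Q_{i,j,c,r}(\xi)<0<Q_{i,j,c,r}(\xi')\qquad\text{whenever } g_s(\lambda)\le r\le g_{s'}(\lambda'). \tag{6}$$

In Case 1, such an $r$ exists by (5), and (6) is a contradiction.

In Case 2, each of $g_s,g_{s'}$ is a sum of at most $T^2$ powers of $\lambda$ with exponents below $\ell$. On $[1,1/\beta]$ each such power is at most $T$. So both functions take values in $[0,T^3]$ and have derivatives in $[0,T^4]$. Thus (5) gives $g_{s'}(\lambda')\ge g_s(\lambda)+\frac12$. We may then take $r\in\{0,\frac12,\dots,T^3\}$ in (6), contradicting the hypothesis on signs. ∎

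### 4.2 Counting Spike Trains

**Proposition 2.** *Suppose a neuron has $p$ parameters, and fix $p$ input sequences. Then admissible parameters produce at most $2^{32p\Lambda}$ tuples of spike trains.*

*Proof.* Given a partition of $\{1,\dots,T\}$ into blocks, call a set $\Omega$ of admissible parameters *good* if, for each sequence and each block, at most $T^2$ words occur as responses at points of $\Omega$.

We repeatedly subdivide sets by the signs of at most $pT^7$ polynomials of degree at most $T+1$. By F1, each such subdivision has at most $(8e(T+1)T^7)^p\le T^{14p}$ parts.

Start with consecutive blocks of length $\ell$, the last possibly shorter. If $\ell=1$, the whole admissible set is good. Otherwise $1\le\lambda\le1/\beta\le T$. Cut this range into at most $2T^5$ intervals of length at most $1/(2T^4)$, and subdivide by the signs of the $p$ families $\mathcal Q$. Each part is good, by Case 2 of Proposition 1 and (2). So we start with at most $2T^5T^{14p}$ good sets.

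Now merge neighbouring blocks in pairs, leaving one unpaired if necessary. Let $\Omega$ be good for the old blocks. A response on a merged block is a concatenation of responses on its two parts. So throughout $\Omega$ it belongs to a fixed list of at most $T^4$ candidates.

Subdivide $\Omega$ by the signs of $q_{s,i}-q_{s,j}$, for all sequences, merged blocks, candidates $s$ and positions $i,j$ in the block. There are at most $pT^6$ such polynomials. By (4), each set of responses on a merged block is constant on each new part. By Case 1 of Proposition 1 and (2), it has at most $T^2$ elements. So the new parts are good for the new blocks.

After $R:=\lceil\log(T/\ell)\rceil\le\log(2T/\ell)$ rounds, one block remains, and each good set gives at most $T^{2p}$ tuples of spike trains. As $p\ge3$, the total is at most
$$2T^5\,T^{2p}\,T^{14p(R+1)}\le T^{p(18+14R)}\le2^{32p\Lambda}.\qquad∎$$

Applying this argument directly to $n$ sequences would cost a factor $(n/p)^p$ in every round. The next proposition pays that factor only once. It adapts the standard method of locating a cell by its tight constraints [4, Chapter 13].

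**Proposition 3.** *Suppose a neuron has $p$ parameters, and fix $n\ge p$ input sequences. Then admissible parameters produce at most $(en/p)^p\,2^{38p\Lambda}$ tuples of spike trains.*

*Proof.* For each tuple $\sigma$ that occurs, choose an admissible $\xi_\sigma$ producing it.

A *test* is a pair consisting of one of the $n$ sequences and a word $s$ on $\{1,\dots,t\}$, for some $1\le t\le T$. Its polynomial is $q:=q_{s,t}$, which does not depend on the last letter $s_t$. Choose $\delta>0$ so that every negative value of a test polynomial at one of the finitely many $\xi_\sigma$ is below $-2\delta$. Attach to each test a constraint
$$q\ge h\ \text{ with } h\in(-\delta,0)\ \text{ if } s_t=1,\qquad q\le h\ \text{ with } h\in(-2\delta,-\delta)\ \text{ if } s_t=0.$$
The image of a polynomial map $\mathbb R^p\to\mathbb R^{p+1}$ has measure zero. So we can choose the levels $h$, one per test, so that no $p+1$ constraints are tight at the same point.

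Let $E_\sigma\subseteq\mathbb R^p$ be the closed set defined by the $nT$ constraints for the prefixes of the trains in $\sigma$. It contains $\xi_\sigma$ by (3). These sets are pairwise disjoint: where two trains for the same sequence first differ, one polynomial would have to be both above and below $-\delta$.

Take a point of $E_\sigma$ at which as many of its constraints as possible are tight, and let $F$ be the set of those constraints. Then $|F|\le p$. Let $Z_F\subseteq\mathbb R^p$ be the set where all constraints of $F$ are tight. By maximality, the other constraints of $E_\sigma$ are strict throughout $E_\sigma\cap Z_F$. So this non-empty set is both open and closed in $Z_F$, and it contains a connected component of $Z_F$. By disjointness, that component determines $\sigma$.

It remains to count. The set $F$ involves at most $p$ sequences. It is therefore specified by a choice of $p$ sequences, their trains, and at most $p$ of the resulting $pT$ constraints. These choices number at most $(en/p)^p$, $2^{32p\Lambda}$ and $(eT)^p$ respectively, using Proposition 2. By F2, each $Z_F$ has at most $(2T+2)^p$ components. The result follows as $eT(2T+2)\le T^6\le2^{6\Lambda}$. ∎

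### 4.3 Storing Digits in a Weight

In this subsection $\alpha=\beta$, $\lambda=1/\beta$ and $b=0$. A *program* is a finite list of currents $w\cdot x_t$. To *run it from $v$* is to apply (1) with initial potential $v$.

Fix an integer $K\ge2$ and a number $\rho>0$ with $\rho\psi(K)\le\frac12$. Put $o_k:=1+\beta^k\rho(\psi(k)+\frac12)$. The *reader* $G^+(\rho)$ is the program with currents
$$c_1:=o_1,\qquad c_k:=o_k-\beta o_{k-1}=1-\beta+\beta\rho\ \ (2\le k\le K),\qquad c_{K+1}:=\beta^{K+1}-\beta o_K.$$
Its mirror image $G^-(\rho)$ has currents $2-c_1$, then $2-\beta-c_k$ for $2\le k\le K$, then $-\beta-c_{K+1}$. Together they use at most six distinct currents.

**Proposition 4.** *Suppose $d\in\{1,\dots,K\}$ and $|r+\rho\psi(d)|<\rho/2$. Then $G^+(\rho)$, run from $r$, fires at step $d$ only and ends at*
$$r^*:=\beta^{K+1}\big(r-(\lambda-1)\psi(d)\big),\qquad\text{where } |r^*|<1.$$
*Furthermore, $G^-(\rho)$, run from $-r$, ends at $-r^*$.*

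*Proof.* For $k\le K$, the run of $G^+(\rho)$ satisfies
$$\lambda^k(a_k-1)=r+\rho\psi(k)+\rho/2-\sum_{i<k}\lambda^is_i.$$
For $k<d$ this is negative, because $\psi(k)\le\psi(d)-1$. For $k=d$ it is positive. For $k>d$ it is negative, because $r+\rho/2<0$ and $\rho\psi(k)\le\frac12<\lambda^d$.

Hence $u_K=o_K+\beta^K(r-\lambda^d)$ and $a_{K+1}=\beta^{K+1}(r+1-\lambda^d)=r^*$. Since $-1<r<0$, we have $|r^*|<\beta^{K+1}\lambda^d\le1$. So the last step does not fire.

None of $a_1,\dots,a_K$ equals one. By induction on $k\le K$, the run of $G^-(\rho)$ therefore has $2-a_k$, $1-s_k$ and $1-u_k$ in place of $a_k$, $s_k$ and $u_k$. Its last step reaches $\beta(1-u_K)-\beta-c_{K+1}=-r^*$ and does not fire. ∎

Now suppose $\beta<1$, and choose an integer $M$ such that
$$\epsilon:=\beta^M\le(1-\beta)\beta^K/16. \tag{7}$$
Starting from $T_0:=1$ and $A_0:=1$, define for $j\ge1$
$$T_j:=2T_{j-1}+K+1+jM,\qquad \gamma_j:=\beta^{T_j-T_{j-1}},\qquad A_j:=(1-\gamma_j)A_{j-1},$$
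$$\eta_j:=\frac{(\lambda-1)\gamma_j}{A_j},\qquad \rho_j:=A_{j-1}\eta_j=\frac{(\lambda-1)\gamma_j}{1-\gamma_j}.$$
Given digits $d_1,\dots,d_J\in\{1,\dots,K\}$, define the *remainders* and the stored weight by
$$y_j:=\sum_{i=j+1}^J\eta_i\psi(d_i),\qquad z:=y_0.$$
Let $P_0^\pm$ consist of the single current $\pm z$, and let
$$P_j^\pm:=P_{j-1}^\mp\ \ G^\pm(\rho_j)\ \ 0^{jM}\ \ P_{j-1}^\pm, \tag{8}$$
where $0^{jM}$ denotes $jM$ zero currents. This program has length $T_j$ and depends on the digits only through $z$.

**Proposition 5.** *Suppose $0\le j\le J$ and $|v|\le\epsilon^{j+1}$. Then $P_j^\pm$, run from $v$, ends at $\beta^{T_j}v\pm A_jy_j$. If $j\ge1$, then in the run of $P_j^+$ the reader displayed in (8) fires at its step $d_j$ only.*

*Proof.* We have $\gamma_j=\beta^{K+1+T_{j-1}}\epsilon^j\le\beta^K\epsilon\le\frac1{16}$. Together with (7) and $(\lambda-1)\psi(K)<\lambda^K$, this gives
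$$\rho_j\ge16\,\epsilon^{j+1}\beta^{T_{j-1}},\qquad \rho_j\psi(K)\le2\epsilon\le\tfrac18,\qquad \psi(K)\le\frac1{16\epsilon}. \tag{9}$$
In particular, the readers in (8) are defined.

Also $\gamma_{j+1}\le\epsilon\gamma_j$, so $\eta_{j+1}\le2\epsilon\eta_j$. Thus $\eta_{j+1}\le\eta_{j+1}\psi(K)\le\eta_j/8$. Summing a geometric series gives
$$0\le y_j\le\eta_j/7\qquad(1\le j\le J). \tag{10}$$

We use induction on $j$. As $\eta_1=\rho_1$, (9) and (10) give $0\le z<\frac14$. So $P_0^\pm$ does not fire and ends at $\beta v\pm z$, as claimed.

For $j\ge1$, consider the four parts of $P_j^+$. By induction, the first ends at
$$r:=\beta^{T_{j-1}}v-A_{j-1}y_{j-1}=-\rho_j\psi(d_j)+\beta^{T_{j-1}}v-A_{j-1}y_j.$$
By (9) and (10), $|r+\rho_j\psi(d_j)|\le\rho_j(\frac1{16}+\frac17)<\rho_j/2$. So Proposition 4 applies to the second part, which fires at step $d_j$ only and ends at $r^*$.

The third part does not fire, as $|r^*|<1$, and it ends at $\epsilon^jr^*$. This has absolute value below $\epsilon^j$, so the induction hypothesis applies to the fourth part. The final potential is
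$$\begin{aligned}\gamma_j\big(r-(\lambda-1)\psi(d_j)\big)+A_{j-1}y_{j-1}&=\beta^{T_j}v+A_jy_{j-1}-A_j\eta_j\psi(d_j)\\&=\beta^{T_j}v+A_jy_j.\end{aligned}$$

If $P_j^-$ is run from $-v$, the same steps show that each of its four parts ends at the negative of the corresponding potential above. This completes the induction. ∎

**Proposition 6.** *Suppose $T\ge4$ and $\beta\in(0,1]$. Then there are an integer $J\le\log T$ and a power of two $K\le T$ with $J\log K=\Omega(\Lambda)$, numbers $z(d)$ for $d\in\{1,\dots,K\}^J$, and programs $\Pi_1,\dots,\Pi_J$ of length at most $T$, such that:*

1. *each current is $+z$, $-z$, zero or one of at most $6J$ constants, and neither the constants nor the arrangement depends on $d$;*
2. *when run from zero with $z=z(d)$, the program $\Pi_j$ ends with a reader that fires at its step $d_j$ only.*

*Proof.* First suppose $T/\ell<2^{10}$, so that $\Lambda\le11\log T$. Let $J:=1$ and let $K$ be the largest power of two not exceeding $T-2$. Put $\rho:=1/(2\psi(K))$ and $z(d):=\rho\psi(d_1)$. Let $\Pi_1$ be the current $-z$ followed by $G^+(\rho)$. Proposition 4 gives the result.

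Now suppose $T/\ell\ge2^{10}$. By maximality of $\ell$ we have $\beta^\ell<1/T$. Hence $1-\beta\ge(1-\beta^\ell)/\ell\ge1/(2T)$, and so $\beta^{2\ell}<T^{-2}\le(1-\beta)/16$.

Let $K$ be the largest power of two not exceeding $\sqrt{T\ell}$, and put
$$M:=K+2\ell\le3\sqrt{T\ell},\qquad J:=\left\lfloor\tfrac12\log(T/\ell)\right\rfloor-4.$$
Then (7) holds. Also $J=\Omega(\log(2T/\ell))$ and $\log K\ge\frac12\log T-1$, so $J\log K=\Omega(\Lambda)$.

Since $K+1\le M$, the recurrence for $T_j$ gives
$$2^{-J}T_J\le1+M\sum_{j\ge1}(j+1)2^{-j}\le4M,$$
so $T_J\le T$. Take $\Pi_j:=P_{j-1}^-\,G^+(\rho_j)$, which is a prefix of $P_j^+$, and apply Proposition 5. ∎

### 4.4 VC Dimension

*Proof of Theorem 1.*

*Claim 1.* Suppose $n\ge W$ examples are shattered. List the neurons in topological order, with $p_1,\dots,p_U$ parameters. Fixing the trains of the earlier neurons on all examples fixes the $n$ input sequences of the next neuron. So Proposition 3 gives
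$$2^n\le\prod_{i=1}^U(en/p_i)^{p_i}2^{38p_i\Lambda}\le(enU/W)^W2^{38W\Lambda}.$$
The second inequality holds because the distribution $(p_i/W)$ has entropy at most $\log U$.

Thus $\nu:=n/W$ satisfies $\nu\le\log(e\nu)+\log U+38\Lambda$. As $\log(e\nu)\le\nu/2+2$ and $\Lambda\ge1$, we obtain $\nu\le2\log U+80\Lambda$.

*Claim 2.* It suffices to reach $\Omega(W\log W)$ and, for $T\ge4$, to reach $\Omega(W\Lambda)$, using separate architectures. In both, all biases and initial potentials are zero.

For the first, take the network of F3. Present its input at time $T$ and zeros before. Supply the gates' biases through an extra channel that equals one at time $T$ only. Nothing fires before time $T$, and at time $T$ the neurons act as threshold gates. The number of parameters grows by a constant factor.

For the second, we use three neurons and Proposition 6. The examples are indexed by triples $(i,j,\kappa)$ of positive integers with $i\le m$, $j\le J$ and $\kappa\le\log K$.

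- The first neuron has $m$ data channels with weights $z(d^1),\dots,z(d^m)$, and one channel with weight one. Example $(i,j,\kappa)$ runs $\Pi_j$, padded with zeros. It places $\pm1$ on data channel $i$ for the currents $\pm z$, and places the constants on the last channel. Call the resulting train $s$.
- The second neuron has the same weights on its own channels, which carry the same signals delayed by one step. It emits $s_{t-1}$ at time $t$, where $s_0:=0$.
- Two further channels carry a mask $\mu_t$ and its delay $\mu_{t-1}$, where $\mu_0:=0$. The mask is one at step $k\le K$ of the final reader of $\Pi_j$ if bit $\kappa$ of $k-1$ is one. Otherwise it is zero.
- The output neuron receives the current $\frac12(s_t+\mu_t)-\frac\beta2(s_{t-1}+\mu_{t-1})$.

Up to and including its first spike, the output neuron has $a_t=\frac12(s_t+\mu_t)$. So it fires at some time if and only if $s_t=\mu_t=1$ for some $t$. By Proposition 6, this happens exactly when bit $\kappa$ of $d^i_j-1$ is one.

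These bits can be chosen freely, so $mJ\log K=\Omega(m\Lambda)$ examples are shattered. The architecture has $2m+15$ parameters, which proves Claim 2.

*Claim 3* only requires re-encoding these examples, as described in the supplementary material. ∎

**Remark.** Claim 1 extends to convolutional networks. If a group of neurons in one layer shares a parameter vector, we apply Proposition 3 to the group with at most $nU$ sequences. This only doubles the coefficient of $\log U$.

**Remark.** The form of the reset matters. If a spike resets the potential to zero, then earlier spikes affect $a_t$ only through the time of the latest one. So $T^2$ polynomials per sequence determine the train, and F1 gives VC dimension $O(W\log(UT))$. The second logarithm thus requires both leak and subtraction.

## 5 Further Work

Our lower bound uses very precise weights, and it would be useful to know how much of it survives noise in the potential. Theorem 1 also leaves the exact order undetermined for binary examples when $W\ll\log T$, and for constant examples when $W\ll T^2$. Finally, Proposition 1 relies on earlier spikes acting through one number. Neurons with general refractory kernels lack this property and would need a different argument.

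## Supplementary Material: Binary and Constant Examples

Here we prove Claim 3 of Theorem 1.

**Binary Examples.** The first architecture of Section 4.4 already uses binary examples. In the second, replace each data channel by two binary channels with weights $z(d^i)$ and $-z(d^i)$. Replace the channel carrying the constants by $6J$ binary channels having those constants as weights. The currents are unchanged, and there are now $4m+12J+13$ parameters. As $J\le\log T$, we may take $m=\Omega(W)$ when $W\ge W_0\log T$.

**Constant Examples.** We generate the binary signals inside the network, using three kinds of neuron, all with leak factor $\beta$.

- A *clock* for time $t$ has no inputs, bias $1-\beta+\beta\rho$ and initial potential $1-\rho(\psi(t)-\frac12)$, where $\rho:=1/(2\psi(T))$. In (3) this gives $Y_k=\rho(\psi(k)-\psi(t)+\frac12)<1$ for $k\le T$. So it fires at time $t$ only.
- A *relay* has zero bias and initial potential, and receives a current in $\{0,1\}$ at each step. Its spike train equals that current.
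- A *switch* is a relay with bias $-1$ and an extra input of weight one, which carries a constant bit. It acts as a relay if the bit is one and is silent otherwise.

Given the $T$ clocks, a switch with $O(T)$ parameters emits any prescribed word or stays silent, according to its bit.

For the first architecture, use the clock for time $T$ as the bias channel. Also pass it through one switch for each input bit. This multiplies the number of parameters by at most a constant.

For the second, encode $(i,j,\kappa)$ by two constant one-hot vectors, one for $i$ and one for $(j,\kappa)$. We need the two data pulse trains, the $6J$ trains for the constants, the mask, and their delayed copies. These are $O(\log T)$ words that depend only on $(j,\kappa)$, and there are at most $\log^2T$ such pairs.

Generate each word with one switch per pair, and add the outputs of those switches with a relay. Then route the data pulses through $4m$ switches controlled by the vector for $i$. The three original neurons receive the same inputs as before. The total number of parameters is $O(m+T\log^3T)=O(m+T^2)$, so we may take $m=\Omega(W)$ when $W\ge W_0T^2$. ∎
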